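\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\gc}{\gamma}
\newcommand{\sbs}{\subseteq}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\vd}{\vdash}
\newcommand{\ev}{\mathrel{|\mkern-3mu{\sim}}}
\newcommand{\notev}{\mathrel{|\mkern-3mu{\not\sim}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{definition}{\par\medskip\refstepcounter{theorem}%
 \noindent{\bf Definition \thetheorem}\ }{\par\medskip}
\newenvironment{example}{\par\medskip\refstepcounter{theorem}%
 \noindent{\bf Example \thetheorem}\quad}{\par\medskip}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\it #1.}}%
 {\nobreak\hfill$\Box$\par\medskip}

\title{Limits of Ordering-based Representations\\ of Cumulative Inference}
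\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational inference relation is represented by a single ordering of formulas, and so is
every cumulative relation that satisfies Loop. We determine what happens without Loop. An
ordering is any transitive relation on formulas that contains classical entailment. Suppose
that $\ga\ev\gb$ must be decided by a quantifier-free condition comparing Boolean
combinations of $\ga$ and $\gb$. Then cumulative inference on $n$ atoms needs $\Theta(2^n)$
orderings in the worst case, and on infinitely many atoms no finite number is enough. This
remains true if Loop is imposed for all loops up to any fixed length. For countably
infinitely many atoms, we also construct two cumulative relations that receive the same
ordering under every assignment that is invariant under automorphisms of the Lindenbaum
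algebra. Hence, on that language, no invariant correspondence between cumulative inference
and orderings is bijective, whatever its logical form.
\end{abstract}

\section{Introduction}

Nonmonotonic inference relations are commonly classified by the rules they obey. The three
standard classes, in decreasing order of generality, are the cumulative, the preferential and
the rational relations (\cite{GAB85}, \cite{KLM90}, \cite{LM92}). G\"ardenfors and Makinson
showed in~\cite{GM94} that inference can be generated by ordering formulas according to how
firmly they are held. Georgatos~\cite{GEO96} then raised two questions about the three classes:
\begin{itemize}
\item whether a class of orderings of formulas generates them, and
\item whether it does so bijectively.
\end{itemize}
He answered both positively for rational inference, and closed by asking how far the method
reaches.

Later work weakened the orderings. Partial orderings represent preferential inference
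(\cite{GEO99}; see also \cite{FH01}), and one ordering is still enough for the cumulative
relations that satisfy the rule Loop (\cite{KLM90}, \cite{GEO97}). For cumulative inference in
general, \cite{GEO97} gives a representation by entrenchment relations, but these need not be
transitive. The obstacle is the example of Kraus, Lehmann and Magidor~\cite{KLM90} of a
cumulative relation that violates Loop, and therefore has no model with a transitive
preference. Falakh, Rudolph and Sauerwald~\cite{FRS21} identify a similar obstacle in belief
revision. These negative results concern one fixed way of reading inference off an order.
They leave room for a different defining condition, or for a few orderings used together.

In this paper, we show that neither change is enough. Of an ordering we ask only Transitivity
and Dominance. Our first result concerns \emph{Boolean conditions}, which decide $\ga\ev\gb$ by
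comparing Boolean combinations of $\ga$ and $\gb$. The representations of \cite{GM94},
\cite{GEO96} and \cite{GEO99} can all be written in this form. On $n\geq14$ atoms, some
cumulative relation needs more than $2^n/3600$ orderings, even if the condition is chosen with
that relation in view. On the other hand, $3\cdot2^n$ orderings are enough for every inference
relation, cumulative or not. So, up to a constant factor, Cut and Cautious Monotonicity save
nothing, whereas adding Loop brings the number down to one. No finite part of Loop has this
effect. On infinitely many atoms, there is a cumulative relation that no finite number of
orderings generates by a Boolean condition.

Our second result concerns bijectivity, and places no restriction on the logical form of the
defining conditions. It asks only that they be invariant under automorphisms of the Lindenbaum
algebra, as those of~\cite{GEO96} are. On countably infinitely many atoms, we construct two
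distinct cumulative relations that no invariant assignment of orderings can tell apart.

The paper is organized as follows. Section~\ref{sec:conditions} introduces the relations,
orderings and conditions under study. Section~\ref{sec:number} determines the number of
orderings that cumulative inference needs. Section~\ref{sec:invariant} deals with invariant
correspondences, and Section~\ref{sec:conclusion} concludes. The longer proofs are collected
in the Appendix.

\section{Orderings and defining conditions}
\label{sec:conditions}

Throughout, $\vd$ is classical entailment. We write $\cl_n$ for the propositional language on
$n\geq1$ atoms, and $\cl_\omega$ for the one on countably infinitely many. All our relations
respect logical equivalence. We therefore identify formulas with elements of the Lindenbaum
algebra, and use $\sbs$, $\cap$, $\cup$, $\bar x$, $\emptyset$ alongside $\vd$, $\land$,
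$\lor$, $\neg x$, $\bot$. A formula of $\cl_n$ is then a subset of a set of $2^n$ worlds. The
algebra of $\cl_\omega$ is countable and atomless, and any two nontrivial Boolean algebras
with these properties are isomorphic.

\begin{definition}
An \emph{inference relation} is a relation $\ev$ on formulas that respects logical equivalence
and satisfies the following rules.
\begin{center}
\begin{tabular}{ll}
If $\ga\vd\gb$, then $\ga\ev\gb$ & (Supraclassicality),\\
if $\ga\ev\gb$ and $\gb\vd\gc$, then $\ga\ev\gc$ & (Right Weakening),\\
if $\ga\ev\gb$ and $\ga\ev\gc$, then $\ga\ev\gb\land\gc$ & (And).
\end{tabular}
\end{center}
It is \emph{cumulative} if, whenever $\ga\ev\gb$, we have $\ga\ev\gc$ iff
$\ga\land\gb\ev\gc$ (Cut and Cautious Monotonicity). It satisfies \emph{Consistency
Preservation} if $\ga\ev\bot$ implies $\ga\vd\bot$. It satisfies \emph{Loop of length $l$} if
$$\ga_0\ev\ga_1,\ \ldots,\ \ga_{l-2}\ev\ga_{l-1},\ \ga_{l-1}\ev\ga_0
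\qquad\text{imply}\qquad \ga_0\ev\ga_{l-1},$$
and it satisfies \emph{Loop} if this holds for every $l$.
\end{definition}

Loop is trivial for lengths less than $3$. Preferential relations, and so rational ones, are
cumulative and satisfy Loop (\cite{KLM90}).

\begin{definition}
An \emph{ordering} is a relation $\leq$ on formulas that satisfies
\begin{center}
\begin{tabular}{ll}
if $\ga\leq\gb$ and $\gb\leq\gc$, then $\ga\leq\gc$ & (Transitivity),\\
if $\ga\vd\gb$, then $\ga\leq\gb$ & (Dominance).
\end{tabular}
\end{center}
Its \emph{dual} is the ordering $\leq^*$ given by $\ga\leq^*\gb$ iff $\neg\gb\leq\neg\ga$.
\end{definition}

These are the rational orderings of~\cite{GEO96} with Conjunctiveness removed. Admitting more
orderings only strengthens our negative results.

\begin{definition}
A \emph{Boolean condition} on $k$ orderings is a Boolean combination $\Phi(\ga,\gb)$ of
statements $s\leq_j t$ and $s\vd t$, where $1\leq j\leq k$ and $s,t$ are built from
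$\ga,\gb,\top,\bot$ by the connectives. It \emph{generates} $\ev$ from $\leq_1,\ldots,\leq_k$
if, for all $\ga$ and $\gb$, we have $\ga\ev\gb$ iff $\Phi(\ga,\gb)$ holds. The \emph{width}
of $\ev$ is the least $k$ such that some Boolean condition generates $\ev$ from some $k$
orderings. If there is no such $k$, the width is infinite.
\end{definition}

Condition ({\bf C}) of~\cite{GEO96} is written with quantifiers, but Transitivity and
Dominance reduce it to
$$\top\leq\neg\ga\quad\text{or}\quad\neg\ga<(\ga\to\gb).$$
So it is Boolean. The same applies to the condition of~\cite{GM94}. The bijection
of~\cite{GEO99} is given by the Boolean condition $\neg\ga\lor\neg\gb\leq\neg\ga$.

\begin{definition}
An automorphism $g$ of the Lindenbaum algebra carries a relation $R$ to
$gR=\{(gx,gy):x\mathrel{R}y\}$. An assignment $O$ of orderings to inference relations is
\emph{invariant} if $O(g{\ev})=g\,O({\ev})$ for all $g$ and $\ev$.
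\end{definition}

Any assignment defined from $\ev$, $\vd$ and the connectives, without reference to the atoms,
is invariant. Its definition may quantify over formulas, theories or sets of theories, and may
be infinitary. Condition ({\bf O}) of~\cite{GEO96} is an example.

The following positive result is in substance known (\cite{KLM90}, \cite{GEO97}). We include
it for comparison.

\begin{proposition}\label{prop:loop}
If $\ev$ is cumulative and satisfies Loop, then the condition $\ga\leq\ga\land\gb$ generates
$\ev$ from its transitive closure $\leq$. Hence its width is at most one.
\end{proposition}

\begin{proof}
Dominance follows from Supraclassicality. If $\ga\ev\gb$, then $\ga\ev\ga\land\gb$, so
$\ga\leq\ga\land\gb$. Conversely, a chain $\ga\ev\cdots\ev\ga\land\gb$ is closed into a loop by
$\ga\land\gb\ev\ga$. Loop gives $\ga\ev\ga\land\gb$, and Right Weakening gives $\ga\ev\gb$.
\end{proof}

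Both properties of orderings matter in what follows. Without Transitivity, the relation $\ev$
represents itself. Without Dominance, a cumulative $\ev$ is represented by the equivalence
relation ``$\ga\ev\gb$ and $\gb\ev\ga$'', since $\ga\ev\gb$ holds iff $\ga$ is equivalent in
this sense to $\ga\land\gb$.

\section{Cumulative inference and the number of orderings}
\label{sec:number}

We first state the two bounds, and then describe the relation behind the lower one.

\begin{theorem}\label{thm:lower}
Let $q\geq3$. There are cumulative relations that satisfy Consistency Preservation and Loop of
every length less than $q$, and have
\begin{enumerate}
\item width greater than $2^n/(400q^2)$ on $\cl_n$, provided $2^n\geq400q^3$;
\item infinite width on $\cl_\omega$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
For each $n$, there are a Boolean condition $\Phi_n$ on $3\cdot2^n$ orderings and invariant
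assignments $O_1,\ldots,O_{3\cdot2^n}$ such that $\Phi_n$ generates every inference relation
$\ev$ on $\cl_n$ from $O_1({\ev}),\ldots,O_{3\cdot2^n}({\ev})$.
\end{theorem}

Taking $q=3$, we obtain the following.

\begin{corollary}\label{cor:tight}
For $n\geq14$, the largest width of a cumulative relation on $\cl_n$ lies between $2^n/3600$
and $3\cdot2^n$.
\end{corollary}

We need a supply of cumulative relations. For $K\sbs A$, let $[K,A]=\{x:K\sbs x\sbs A\}$.
Cycles in a digraph are always directed, and a set of vertices is \emph{acyclic} if it
contains no cycle.

\begin{lemma}\label{lem:intervals}
Let $q\geq3$, and let $\cf$ be a set of intervals $[K,A]$ with $K\neq\emptyset$. Draw an arc
from $[K,A]$ to a different interval $[K',A']$ when $K'\sbs A$, and suppose there is no cycle
of length less than $q$. Then the intervals are pairwise disjoint. Put $f(x)=K$ if
$x\in[K,A]\in\cf$, and $f(x)=x$ if $x$ lies in no member of $\cf$. The relation
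$$x\ev_\cf y\quad\text{iff}\quad f(x)\sbs y$$
is cumulative, and satisfies Consistency Preservation and Loop of every length less than $q$.
\end{lemma}

\begin{example}
Take three worlds $0,1,2$ and the intervals $[\{v\},\{v,v+1\}]$, with addition modulo $3$.
Then $\{0,1\}\ev\{0,2\}\ev\{1,2\}\ev\{0,1\}$, but $\{0,1\}\notev\{1,2\}$. This is a
counterexample to Loop of the kind given in~\cite{KLM90}.
\end{example}

Our idea is to make the truth of a conditional alternate along a long chain of premises. Most
comparisons are monotone along such a chain, so each can account for one alternation only.
(Counting alternations in this way goes back to Markov~\cite{MAR58}.) Two comparisons per
ordering are not monotone, and either of them could follow one chain perfectly. We therefore
use many chains, and link them in cycles so that no ordering can follow all the chains on a
cycle.

Fix $q\geq3$ and $k\geq q$, and let
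$$m=44k+1,\qquad p=90k+1,\qquad r=4qp.$$
Let $Y=\{1,\ldots,p\}$, and let $V$ be the set of $m$-element subsets of $Y$. Let
$\Omega=\mathbb{Z}_q^r$, with an arc $i\rhd j$ when $i\neq j$ and $j-i\in\{0,1\}^r$. A sum of
fewer than $q$ nonzero vectors from $\{0,1\}^r$ is nonzero modulo $q$, so $\Omega$ has no cycle
of length less than $q$.

\begin{lemma}\label{lem:selection}
There is a map $\sigma:\Omega\to V$ with the following property. Let $R$ be the digraph on
$\Omega$ that keeps the arc $i\rhd j$ exactly when $\sigma(i)\cap\sigma(j)=\emptyset$. Then $R$
is not a union of $2k$ acyclic sets.
\end{lemma}

The proof combines Lov\'asz's theorem on Kneser graphs~\cite{LOV78}, the polynomial bound on
Sperner capacity (\cite{BLO93}, \cite{CFGLS93}, \cite{ALO98}), and a version for acyclic sets
of the container argument of Kleitman and Winston~\cite{KW82}. Orientations of Kneser graphs
that need many acyclic sets were found by Mohar and Wu~\cite{MW15}; see also~\cite{HP23}.
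Their orientations are chosen arc by arc. Ours must be realized by inclusions between sets of
$O(q^2k)$ worlds.

Let $Z=\{1,\ldots,r\}\times\mathbb{Z}_q$. Take pairwise disjoint consistent formulas indexed by
$Z\cup Y$, and identify a set of indices with the corresponding disjunction. The number of
formulas required is
\begin{equation}\label{eq:size}
qr+p=(4q^2+1)(90k+1)\leq400q^2k.
\end{equation}
For $i\in\Omega$ and $0\leq t\leq m$, define
\begin{align*}
a_{i,t}&=\{(\ell,i_\ell):1\leq\ell\leq r\}\cup\{\text{the first $t$ elements of }\sigma(i)\},\\
b_i&=\{(\ell,i_\ell+1):1\leq\ell\leq r\}\cup(Y\setminus\sigma(i)),\\
A_{i,t}&=a_{i,t}\cup b_i.
\end{align*}
Two facts are immediate from these definitions.
\begin{itemize}
\item[(F1)] If $a_{j,u}\sbs A_{i,t}$, then either $i\rhd j$, or $i=j$ and $u\leq t$.
\item[(F2)] If $R$ has an arc from $i$ to $j$, then $a_{j,u}\sbs A_{i,t}$ for all $t$ and $u$.
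\end{itemize}

Call $i$ \emph{irregular} for an ordering $\leq$ if there are $t_1<t_2<t_3$ such that
$A_{i,t}\leq a_{i,t}$ holds for $t=t_1$ and $t=t_3$, but not for $t=t_2$. The next lemma is
where the cycles are used.

\begin{lemma}\label{lem:irregular}
For every ordering, the irregular elements form an acyclic set in $R$.
\end{lemma}

\begin{proof}
Suppose that $i=i_0,i_1,\ldots,i_{l-1}$ is a cycle of irregular elements, and let
$t_1<t_2<t_3$ witness the irregularity of $i$. For $1\leq h<l$, choose $u_h$ with
$A_{i_h,u_h}\leq a_{i_h,u_h}$. Going backwards around the cycle, (F2) gives
$$a_{i,t_3}\sbs A_{i_{l-1},u_{l-1}}\leq a_{i_{l-1},u_{l-1}}\sbs\cdots\leq a_{i_1,u_1}
\sbs A_{i,t_1}\leq a_{i,t_1}.$$
By Dominance and Transitivity, $a_{i,t_3}\leq a_{i,t_1}$. Hence
$$A_{i,t_2}\sbs A_{i,t_3}\leq a_{i,t_3}\leq a_{i,t_1}\sbs a_{i,t_2},$$
contrary to the choice of $t_2$.
\end{proof}

\begin{lemma}\label{lem:pattern}
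Suppose that, for all $i$ and $t$, we have $A_{i,t}\ev a_{i,t}$ iff $t$ is even. Then the width
of $\ev$ is greater than $k$.
\end{lemma}

Theorem~\ref{thm:lower} follows by applying Lemma~\ref{lem:intervals} to the intervals
$[a_{i,t},A_{i,t}]$ with $t$ even.

\section{Invariant correspondences}
\label{sec:invariant}

On a finite language, Theorem~\ref{thm:upper} still gives an invariant bijection between
cumulative relations and a class of tuples of orderings, although the tuples are long. On
$\cl_\omega$, one might hope to obtain a bijection from infinitely many orderings, or from
conditions that are not Boolean. The maxiconsistent inference of \cite{GEO97} and \cite{GEO99},
which quantifies over theories, would be a natural candidate. The next theorem excludes all
such attempts, as long as they are invariant.

\begin{theorem}\label{thm:invariant}
There are distinct cumulative relations $\ev_1$ and $\ev_2$ on $\cl_\omega$, both satisfying
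Consistency Preservation, such that $O({\ev_1})=O({\ev_2})$ for every invariant assignment $O$
of orderings to cumulative relations.
\end{theorem}

\begin{corollary}\label{cor:bijection}
Let $I$ be any set, and let $\mathcal{O}$ be a class of $I$-indexed families of orderings on
$\cl_\omega$ that is closed under automorphisms. No bijection from $\mathcal{O}$ onto the
cumulative relations commutes with all automorphisms.
\end{corollary}

Indeed, each coordinate of the inverse would be an invariant assignment, so the inverse would
identify $\ev_1$ and $\ev_2$.

To prove the theorem, we build a relation with so many symmetries that an ordering sharing
them can record almost nothing. We start from a highly symmetric digraph.

\begin{lemma}\label{lem:generic}
There are a countable set $W$, an asymmetric relation $\rhd$ on $W$, and a countable family $J$
of subsets of $W$, called \emph{small}, with the following properties. Here $G$ is the group of
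permutations of $W$ that preserve $\rhd$ and $J$.
\begin{enumerate}
\item $J$ is closed under finite unions and differences. Every nonempty small set splits into
two nonempty small sets. Every small set is disjoint from some nonempty small set.
\item There are nonempty small sets $K$ and $b$ such that $u\rhd v$ for all $u\in K$ and
$v\in b$.
\item Let $x,y,x',y'$ be small, with $x\cap y=x'\cap y'=\emptyset$ and with $x,y'$ nonempty.
Then there are $g_1,g_2\in G$ such that
$$x'\sbs g_1x,\qquad g_1y\sbs g_2x,\qquad g_2y\sbs y'.$$
\end{enumerate}
\end{lemma}

Let $B$ consist of the small sets and their complements, which we call \emph{large}. By
Part~1, no set is both small and large, every large set includes a nonempty small set, and $B$
is a countable atomless Boolean algebra. We identify $B$ with the Lindenbaum algebra of
$\cl_\omega$. The group $G$ acts on it by automorphisms.

\begin{definition}
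Let $x\in B$. A nonempty $D\in B$ is \emph{dominant in $x$} if $D\sbs x$, and $u\rhd v$ for all
$u\in D$ and $v\in x\setminus D$. Put $x\ev_1y$ iff either $x=\emptyset$ or $y$ includes a set
that is dominant in $x$.
\end{definition}

This is the idea of the top cycle, or Smith set, from the theory of voting (\cite{SMI73}).

\begin{lemma}\label{lem:smith}
The relation $\ev_1$ is cumulative, satisfies Consistency Preservation, and is preserved by
$G$. Moreover, $K\cup b\ev_1K$ and $K\cup b\notev_1b$.
\end{lemma}

\begin{lemma}\label{lem:collapse}
An ordering on $B$ that is preserved by $G$ is preserved by every automorphism of $B$ that maps
$J$ onto $J$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:invariant}]
The sets $K$ and $b$ are disjoint, and the parts of $B$ below them are countable atomless
algebras, hence isomorphic. So $B$ has an automorphism $h$ that exchanges $K$ and $b$ and fixes
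every element disjoint from $K\cup b$. An element $x$ is small iff $x\setminus(K\cup b)$ is, so
$h$ maps $J$ onto $J$. Let ${\ev_2}=h{\ev_1}$. Then $K\cup b\ev_2b$, so ${\ev_2}\neq{\ev_1}$ by
Lemma~\ref{lem:smith}.

Let $O$ be invariant. Since $G$ preserves $\ev_1$, it preserves $O({\ev_1})$. By
Lemma~\ref{lem:collapse}, so does $h$. Therefore $O({\ev_2})=h\,O({\ev_1})=O({\ev_1})$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The results combine with the known positive one as follows.

\begin{theorem}
Fix $q\geq3$.
\begin{enumerate}
\item Every cumulative relation that satisfies Loop has width at most one.
\item Among the cumulative relations that satisfy Loop of every length less than $q$, the
largest width is $\Theta(2^n)$ on $\cl_n$, with constants depending on $q$. On $\cl_\omega$ it
is infinite.
\item On $\cl_\omega$, no family of invariant assignments of orderings separates all cumulative
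relations.
\end{enumerate}
\end{theorem}

Thus the passage to non-transitive entrenchment in~\cite{GEO97} was forced, if one wants a
Boolean condition or an invariant bijection on $\cl_\omega$, and keeps Dominance. All the
relations in Theorems~\ref{thm:lower} and~\ref{thm:invariant} satisfy Consistency Preservation.
The shift of the underlying entailment used in~\cite{GEO96} therefore has no effect on them.

We have not tried to optimize the constants in Corollary~\ref{cor:tight}, and the map $\sigma$
behind its lower bound is obtained by a probabilistic argument. Nor have we determined what
conditions with quantifiers can generate when bijectivity is not required.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:intervals}]
Two intervals with a common element would form a cycle of length $2$. So the intervals are
disjoint and $f$ is well defined. Clearly $f(x)\sbs x$, and $f(x)=\emptyset$ only if
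$x=\emptyset$. Hence $\ev_\cf$ is an inference relation satisfying Consistency Preservation. If
$f(x)\sbs z\sbs x$, then $f(z)=f(x)$. Taking $z=x\cap y$ gives Cut and Cautious Monotonicity.

For Loop, suppose that $f(x_t)\sbs x_{t+1}$, with indices modulo $l<q$. If no $x_t$ lies in a
member of $\cf$, then all the $x_t$ are equal. Otherwise, let $x_t\in[K,A]\in\cf$, and let
$x_{t'}\in[K',A']$ be the next term, cyclically, that lies in a member of $\cf$. Then
$$K\sbs x_{t+1}\sbs\cdots\sbs x_{t'}\sbs A'.$$
So either the two intervals coincide, or there is an arc from the second to the first. As there
is no cycle of length at most $l$, only one interval $[K,A]$ is visited. The displayed
inclusions then put every $x_t$ in $[K,A]$. Hence $f(x_0)=K\sbs x_{l-1}$.
\end{proof}

For Lemma~\ref{lem:selection}, we use the following theorem of Lov\'asz~\cite{LOV78}: \emph{if
$p\geq2m$ and the $m$-element subsets of a $p$-element set are covered by $p-2m+1$ classes, then
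some class contains two disjoint sets.} With our parameters, $p-2m+1=2k$.

We also need two auxiliary lemmas. The first is the bound of \cite{BLO93}, \cite{CFGLS93} and
\cite{ALO98}, which we reprove for completeness.

\begin{lemma}\label{lem:sperner}
An acyclic subset of $\Omega$ has at most $(q-1)^r$ elements.
\end{lemma}

\begin{proof}
Regard $\mathbb{Z}_q$ as the set of reals $\{0,\ldots,q-1\}$. For $i\in\Omega$, let
$$Q_i(x)=\prod_{\ell=1}^r\ \prod_{v\in\mathbb{Z}_q\setminus\{i_\ell,\,i_\ell+1\}}(x_\ell-v),$$
where $i_\ell+1$ is computed modulo $q$. Then $Q_i(j)\neq0$ iff $j=i$ or $i\rhd j$. On an
acyclic set, suitably listed, the matrix $(Q_i(j))$ is triangular with nonzero diagonal. So the
corresponding polynomials are linearly independent. They have degree $q-2$ in each variable,
and hence lie in a space of dimension $(q-1)^r$.
\end{proof}

Let $\Delta$ be a positive integer. Call a set $C$ of vertices of a finite loopless digraph
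\emph{$\Delta$-sparse} if every nonempty $X\sbs C$ has a vertex with fewer than $\Delta$
in-neighbours in $X$.

\begin{lemma}\label{lem:containers}
In a loopless digraph on $M$ vertices, the following hold.
\begin{enumerate}
\item Every $\Delta$-sparse set is a union of $\Delta$ acyclic sets.
\item There is a family of at most $(M+1)^{M/\Delta}$ sets, each $\Delta$-sparse, such that
every acyclic set is included in one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part~1, list the set so that each vertex has fewer than $\Delta$ in-neighbours before it.
Colour the vertices in this order with $\Delta$ colours, giving each a colour different from
those of its earlier in-neighbours. Within a colour class all arcs point backwards, so the
class is acyclic.

For Part~2, consider a sequence $F=(x_1,\ldots,x_s)$ of vertices. For $0\leq t\leq s$, let
$X_t$ be the set of vertices that are in-neighbours of none of $x_1,\ldots,x_t$. These sets
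decrease with $t$. Let $C(F)$ be the set of all $x$ for which there is a $t$ such that
$x\in X_t$ and $x$ has fewer than $\Delta$ in-neighbours in $X_t$. Given a nonempty
$X\sbs C(F)$, choose $x\in X$ with the least such $t$. Then $X\sbs X_t$, so $x$ has fewer than
$\Delta$ in-neighbours in $X$. Thus $C(F)$ is $\Delta$-sparse.

Now let $U$ be acyclic, and list it so that all its arcs point forwards. Start with $F$ empty
and go through the list. When $x$ is reached, it belongs to the current set $X_t$, because it
is not an in-neighbour of an earlier element. If $x$ has fewer than $\Delta$ in-neighbours in
$X_t$, leave $F$ unchanged. Otherwise append $x$ to $F$; then $x\in X_{t+1}$, and $x$ has no
in-neighbour there. In both cases, $x$ belongs to $C(F)$ for the final $F$. Each appended vertex
removes at least $\Delta$ vertices from $X_t$, so $F$ has length at most $M/\Delta$. There are
at most $(M+1)^{M/\Delta}$ such sequences.
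\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
Let $\Pi$ be the digraph on $V\times\Omega$ with an arc from $(S,i)$ to $(T,j)$ when
$S\cap T=\emptyset$ and $i\rhd j$. For any $\sigma$, the digraph $R$ is a copy of the subgraph
that $\Pi$ induces on $\{(\sigma(i),i):i\in\Omega\}$. Put $v=|V|\leq2^p$, $M=vq^r$ and
$\Delta=8^p$. We claim that
\begin{equation}\label{eq:estimates}
2kv^2\Delta(q-1)^r\leq\frac{q^r}{2}\qquad\text{and}\qquad 4kv^2\ln(M+1)<\Delta.
\end{equation}
For the first inequality, $(q/(q-1))^r>e^{4p}>54^p\geq4k\cdot32^p$. For the second, $q\leq p$
gives $\ln(M+1)\leq p+r\ln q\leq5p^3$, and $20kp^3\leq p^4<2^p$.

Fix $\Delta$-sparse sets $C_1,\ldots,C_{2k}$ in $\Pi$. Call $i\in\Omega$ \emph{covered} if their
union includes $V\times\{i\}$. By Lov\'asz's theorem, every covered $i$ belongs to a set
$$U(S,T,h)=\{i:(S,i)\in C_h\text{ and }(T,i)\in C_h\}$$
with $S\cap T=\emptyset$. Each such set is $\Delta$-sparse in $\Omega$. To see this, let $X$ be
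a nonempty subset of it. Then $\{S,T\}\times X$ has a vertex, say $(S,i)$, with fewer than
$\Delta$ in-neighbours in $\{S,T\}\times X$. These include $(T,j)$ for every $j\in X$ with
$j\rhd i$.

By Lemmas~\ref{lem:sperner} and~\ref{lem:containers}.1, we have
$|U(S,T,h)|\leq\Delta(q-1)^r$. There are at most $2kv^2$ triples $(S,T,h)$. So,
by~(\ref{eq:estimates}), at most half the elements of $\Omega$ are covered.

Choose the values $\sigma(i)$ independently and uniformly from $V$. If $i$ is not covered, then
$(\sigma(i),i)$ lies in $C_1\cup\cdots\cup C_{2k}$ with probability at most $1-1/v$. Hence this
union contains all the pairs $(\sigma(i),i)$ with probability at most $\exp(-q^r/(2v))$.

If $R$ is a union of $2k$ acyclic sets, then this event occurs for some $2k$ members of the
family that Lemma~\ref{lem:containers}.2 provides for $\Pi$. The number of choices for them is
at most
$$\exp\left(\frac{2kvq^r\ln(M+1)}{\Delta}\right)<\exp\left(\frac{q^r}{2v}\right),$$
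by~(\ref{eq:estimates}). So, with positive probability, $R$ is not such a union.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
Suppose that $\Phi$ generates $\ev$ from $\leq_1,\ldots,\leq_k$. By Lemmas~\ref{lem:selection}
and~\ref{lem:irregular}, some $i$ is irregular for none of the $2k$ orderings $\leq_j$ and
$\leq_j^*$. Fix this $i$, and write $a_t$, $A_t$, $b$ for $a_{i,t}$, $A_{i,t}$, $b_i$. We follow
$\Phi(A_t,a_t)$ as $t$ runs from $0$ to $m$.

The sets $a_t$, $b$ and $\bar A_t$ partition $\top$. They are nonempty, the last because
$q\geq3$. Each term of $\Phi$ denotes the union of some of these three cells, and which cells
are used does not depend on $t$. So the statements $s\vd s'$ in $\Phi$ keep their truth values.
Each term is one of the following eight:
$$\underbrace{\emptyset,\ b,\ \bar b,\ \top}_{\text{constant}}\qquad
\underbrace{a_t,\ A_t}_{\text{increasing}}\qquad
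\underbrace{\bar A_t,\ \bar a_t}_{\text{decreasing}}.$$
For each $j$, there are $64$ comparisons between them under $\leq_j$.
\begin{itemize}
\item The $16$ comparisons between constant terms never change.
\item Of the $4$ between increasing terms, three always hold. The fourth, $A_t\leq_ja_t$,
changes at most twice, since $i$ is not irregular for $\leq_j$.
\item Of the $4$ between decreasing terms, three always hold. The fourth,
$\bar a_t\leq_j\bar A_t$, says $A_t\leq_j^*a_t$, so it too changes at most twice.
\item The other $40$ compare terms from different groups. By Dominance and Transitivity, each is
monotone in $t$, and changes at most once.
\end{itemize}
Altogether there are at most $44k<m$ changes. So, for some $t<m$, nothing changes between $t$
and $t+1$, and $\Phi(A_t,a_t)$ agrees with $\Phi(A_{t+1},a_{t+1})$. This contradicts the
hypothesis on $\ev$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
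For Part~1, let $k=\lfloor2^n/(400q^2)\rfloor$, so that $k\geq q$. By~(\ref{eq:size}), there are
enough worlds to index by $Z\cup Y$. Let $\cf^*$ be the set of all intervals
$[a_{i,t},A_{i,t}]$, and let $\cf$ consist of those with $t$ even.

Consider a cycle of length less than $q$ in $\cf^*$. Since $\Omega$ has no cycle of length less
than $q$, (F1) shows that $i$ is constant along it. Then, again by (F1), $t$ decreases strictly
along it, which is impossible. So Lemma~\ref{lem:intervals} applies to both $\cf^*$ and $\cf$.
In particular, $\ev_\cf$ satisfies the required rules, and the members of $\cf^*$ are pairwise
disjoint.

If $t$ is even, then $f(A_{i,t})=a_{i,t}$. If $t$ is odd, then $A_{i,t}$ lies in no member of
$\cf$, so $f(A_{i,t})=A_{i,t}\not\sbs a_{i,t}$. By Lemma~\ref{lem:pattern}, the width of
$\ev_\cf$ is at least $k+1$, which exceeds $2^n/(400q^2)$.

For Part~2, take infinitely many pairwise disjoint consistent formulas of $\cl_\omega$, and
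divide them into finite blocks, one for each $k\geq q$. Carry out the construction for $k$ in
the corresponding block, and let $\cf^*$ and $\cf$ be the unions of the resulting families. No
arc joins intervals from different blocks, because the lower end of each is nonempty and
disjoint from the upper end of the other. So the argument above applies to $\ev_\cf$ for every
$k\geq q$ at once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $N=2^n$. We use two sorts of ordering.

First, let $U$ be an upward closed set of formulas containing $\top$. Put $x\leq_Uy$ iff
$x\notin U$ or $y\in U$. This is an ordering, and $\top\leq_Ux$ iff $x\in U$. We use the $N+2$
sets
\begin{gather*}
U_s=\{x:|x|\geq s\}\quad(1\leq s\leq N),\qquad U'=\{x:\top\ev x\},\\
U''=\{x:|x|>N/2\}\cup\{x:|x|=N/2\text{ and }x\ev\bot\}.
\end{gather*}

Second, let $1\leq s<N$, and suppose that each $c$ of size $s$ is given a downward closed family
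$\cd_c$ of subsets of $\bar c$. Let $\leq$ be the transitive closure of $\sbs$ together with the
following \emph{extra} pairs, where $|c|=s$ and $x\sbs\bar c$:
$$(x,c)\ \text{ if }|x|<s\text{ and }x\in\cd_c;\qquad
(c,x)\ \text{ if }|x|>s\text{ and }x\notin\cd_c.$$
We claim that, for $|c|=s$ and nonempty $x\sbs\bar c$,
$$|x|<s\ \text{ implies }\ (x\leq c\text{ iff }x\in\cd_c),\qquad
|x|>s\ \text{ implies }\ (c\leq x\text{ iff }x\notin\cd_c).$$
The right to left directions hold by definition. For the others, note that proper inclusions
and extra pairs increase size, and that every extra pair has a member of size $s$. So, in a chain
from $x$ up to $c$, only the last step can be extra. It must be extra, since $x\not\sbs c$.
Hence $x\sbs x'$ for some $x'\in\cd_c$, and $x\in\cd_c$. Likewise, in a chain from $c$ up to $x$,
exactly the first step is extra. Hence $x\supseteq x'$ for some $x'\notin\cd_c$, and
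$x\notin\cd_c$. This proves the claim.

For each $s$, we apply this construction to the two families
$$\cd_c=\{x\sbs\bar c:\bar c\ev\bar c\setminus x\}\qquad\text{and}\qquad
\cd'_c=\{x\sbs\bar c:\bar c\notev x\}.$$
Both are downward closed, by Right Weakening. We now have $N+2+2(N-1)=3N$ orderings. They are
defined from $\ev$, inclusion and size, so the assignments are invariant.

Given $\ga$ and $\gb$, let $a=\ga\land\gb$, $b=\ga\land\neg\gb$ and $c=\neg\ga$. In any inference
relation, $\ga\ev\gb$ iff $\bar c\ev a$. The orderings for the $U_s$ determine $|a|$, $|b|$ and
$|c|$. If $b$ is empty, then $\ga\ev\gb$ holds. If $c$ is empty, then it holds iff $a\in U'$.
Otherwise $1\leq|c|<N$, and there are three cases.
\begin{itemize}
\item If $|b|\neq|c|$, then $\ga\ev\gb$ iff $b\in\cd_c$, and one comparison decides this.
\item If $|b|=|c|$ and $a\neq\emptyset$, then $|a|\neq|c|$, because $3$ does not divide $N$. We
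have $\ga\ev\gb$ iff $a\notin\cd'_c$, and one comparison decides this.
\item If $|b|=|c|$ and $a=\emptyset$, then $|\ga|=N/2$, and $\ga\ev\gb$ iff $\ga\in U''$.
\end{itemize}
This case analysis is a Boolean condition that depends only on $n$.
\end{proof}

The proof of Lemma~\ref{lem:generic} is a Fra\"{\i}ss\'e construction with
embedding--projection pairs. The general method is described in~\cite{KUB14}; we give the
details needed here.

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
A \emph{frame} is a finite set with an asymmetric relation $\rhd$. A \emph{morphism} $P\to Q$ of
frames is a pair $(e,\pi)$, where $e:P\to Q$ is a map and $\pi$ is a partial map from $Q$ to $P$
with $\pi e=\mathrm{id}$, such that for all $u,v$ in the domain of $\pi$:
\begin{itemize}
\item[(M1)] if $\pi u\rhd\pi v$, then $u\rhd v$;
\item[(M2)] if $u\rhd v$ and at least one of $u,v$ lies in $e(P)$, then $\pi u\rhd\pi v$.
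\end{itemize}
In particular, $e$ is an embedding of digraphs. The composite $(e'e,\pi\pi')$ of two morphisms is
a morphism, and the empty frame has a unique morphism to every frame.

\medskip\noindent\emph{Amalgamation.} Let $P\to Q_1$ and $P\to Q_2$ be morphisms, with partial
maps $\pi_1$ and $\pi_2$. We may assume that the embeddings are inclusions and that
$Q_1\cap Q_2=P$. On $Q=Q_1\cup Q_2$, let $\rho_1$ be the identity on $Q_1$ and $\pi_2$ on $Q_2$.
Define $\rho_2$ symmetrically. Then $\pi_1\rho_1=\pi_2\rho_2$; call this partial map $\pi$. Put
$u\rhd v$ in $Q$ iff $\rho_hu\rhd\rho_hv$ in $Q_h$ for some $h$. We have the following.
\begin{itemize}
\item[($*$)] If $\rho_1$ and $\rho_2$ are defined at $u$ and $v$, one of $u,v$ lies in $Q_1$, and
$\rho_2u\rhd\rho_2v$, then $\rho_1u\rhd\rho_1v$.
\end{itemize}
Indeed, $\pi$ is defined wherever both $\rho_1$ and $\rho_2$ are, and one of $\rho_2u,\rho_2v$
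lies in $P$. So (M2) for $Q_2$ gives $\pi u\rhd\pi v$, and (M1) for $Q_1$ gives
$\rho_1u\rhd\rho_1v$. The same holds with the indices exchanged.

Arcs in both directions between $u$ and $v$ would have to come from different indices $h$. By
($*$) or its mirror image, both would then come from the same index, which is impossible. So $Q$
is a frame. Each $\rho_h$, with the inclusion of $Q_h$, satisfies (M1) by definition and (M2) by
($*$). The two composites $P\to Q$ are equal.

\medskip\noindent\emph{The limit.} Up to isomorphism, a frame has only countably many morphisms
out of it. By amalgamating them one at a time, we obtain a chain
$\emptyset=P_0\to P_1\to\cdots$, whose embeddings are inclusions, with the following property.
Every morphism $P_s\to Q$ can be followed by a morphism $Q\to P_{s'}$ so that the composite is
the morphism $P_s\to P_{s'}$ of the chain.

Let $W=\bigcup_sP_s$, with the union of the relations $\rhd$. The partial maps of the chain
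combine into partial surjections $\pi_s$ from $W$ to $P_s$. Call a set \emph{small} if it is
$\pi_s^{-1}(X)$ for some $s$ and some $X\sbs P_s$. Any finitely many small sets have this form
for a common $s$. So the small sets are closed under finite unions and differences.

Let $\iota_s$ be the pair formed by the inclusion $P_s\sbs W$ and $\pi_s$. A \emph{view} of a
frame $P$ is the composite of a morphism $P\to P_s$ with $\iota_s$; here $s$ can be taken as
large as we wish. A view satisfies (M1) and (M2), and preimages under its partial map are small.
Amalgamation and the property of the chain give the following.
\begin{itemize}
\item[(E)] For every view $\theta$ of $P$ and every morphism $\phi:P\to Q$, there is a view
$\theta'$ of $Q$ with $\theta'\phi=\theta$.
\end{itemize}
To see this, write $\theta=\iota_s\chi$, amalgamate $\phi$ and $\chi$, and map the amalgam back
into the chain over $P_s$.

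\medskip\noindent\emph{Parts 1 and 2.} Extend $P_s$ by a copy of a point $u$, which projects to
$u$ and has the same arcs as $u$. This is a morphism, so by (E) the set $\pi_s^{-1}(u)$ splits
into two nonempty small sets. Next, extend $P_s$ by an isolated point outside the domain of the
projection. By (E), some nonempty small set is disjoint from $\pi_s^{-1}(P_s)$. This proves
Part~1.

By (E), applied to the empty frame, the two-point frame $u\rhd v$ has a view $(e,\pi)$. By (M1),
the sets $K=\pi^{-1}(u)$ and $b=\pi^{-1}(v)$ satisfy Part~2.

\medskip\noindent\emph{Homogeneity.} We show the following.
\begin{itemize}
\item[(H)] If $(e,\pi)$ and $(e',\pi')$ are views of the same frame $P$, then some $g\in G$ maps
$\pi^{-1}(X)$ onto $\pi'^{-1}(X)$ for every $X\sbs P$.
\end{itemize}
We build frames $P=Q_0\to Q_1\to\cdots$, and two sequences of views $\theta_t$ and $\theta'_t$ of
$Q_t$. They start with the given views, and each view extends its predecessor. For even $t$,
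write $\theta_t=\iota_s\chi$ with $s>t$. Let $Q_t\to Q_{t+1}$ be $\chi:Q_t\to P_s$, let
$\theta_{t+1}=\iota_s$, and obtain $\theta'_{t+1}$ from (E). For odd $t$, exchange the roles of
the two sequences.

Write $\theta_t=(e_t,\tau_t)$ and $\theta'_t=(e'_t,\tau'_t)$. The ranges of the $e_t$ exhaust $W$,
and so do those of the $e'_t$. Hence $g(e_tu)=e'_tu$ defines a permutation of $W$ that preserves
$\rhd$. For $t'\geq t$ and $u\in Q_{t'}$, both $\tau_te_{t'}u$ and $\tau'_te'_{t'}u$ are the
projection of $u$ to $Q_t$, or all three are undefined. So $\tau'_tg=\tau_t$. The small sets are
exactly the preimages under the $\tau_t$, and also exactly those under the $\tau'_t$. Therefore
$g\in G$, and the case $t=0$ gives (H).

\medskip\noindent\emph{Part 3.} Choose $s$ so that $x,y,x',y'$ are the preimages under $\pi_s$ of
subsets $X,Y,X',Y'$ of $P=P_s$. Then $X\cap Y=X'\cap Y'=\emptyset$. Pick $u\in X$ and $u'\in Y'$.
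Let $Q$ be the disjoint union of three copies $P^0,P^1,P^2$ of $P$, with indices modulo $3$. Let
$$E_0\sbs P^0,\qquad E_1\sbs P^1,\qquad E_2\sbs P^2$$
be the copies of $X'$, $Y$ and $Y$, respectively. Define a partial map $\rho_h$ from $Q$ to $P$,
with domain $P^h\cup E_{h-1}$, as follows. On $P^h$ it is the canonical bijection. On $E_{h-1}$ it
is constant, with value $u'$ for $h=0$, and value $u$ for $h=1,2$. Put $v\rhd w$ in $Q$ iff
$\rho_hv\rhd\rho_hw$ for some $h$.

The domains of $\rho_h$ and $\rho_{h+1}$ meet in $E_h$, where $\rho_{h+1}$ is constant. So at most
one of the three maps takes distinct values on a given pair of points, and $Q$ is a frame.
Consider an arc between two points of the domain of $\rho_h$. It cannot come from $\rho_{h+1}$. If
it comes from $\rho_{h-1}$, then both its ends lie in $E_{h-1}$, outside $P^h$. Thus $\rho_h$ and
the embedding of $P$ as $P^h$ satisfy (M2). They satisfy (M1) by definition, so they form a
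morphism.

By (E), there is a view $(e,\pi)$ of $Q$ with $\rho_0\pi=\pi_s$. By (H), there are $g_1,g_2\in G$
with $g_h\pi_s^{-1}(T)=\pi^{-1}\rho_h^{-1}(T)$ for all $T\sbs P$. Since $u'\notin X'$ and
$u\notin Y$, we have
\begin{gather*}
\rho_0^{-1}(X')=E_0\sbs\rho_1^{-1}(X),\qquad \rho_1^{-1}(Y)=E_1\sbs\rho_2^{-1}(X),\\
\rho_2^{-1}(Y)=E_2\sbs\rho_0^{-1}(Y').
\end{gather*}
Taking preimages under $\pi$ gives the three required inclusions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smith}]
Any two sets $D,D'$ dominant in $x$ are comparable. Otherwise, points $u\in D\setminus D'$ and
$v\in D'\setminus D$ would satisfy both $u\rhd v$ and $v\rhd u$. This gives And. A nonempty $x$ is
dominant in itself, which gives Supraclassicality. Right Weakening, Consistency Preservation and
preservation by $G$ are clear.

For cumulativity, let $x\neq\emptyset$, and let $D\sbs y$ be dominant in $x$. Then $D$ is dominant
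in $x\cap y$. A subset of $D$ is dominant in $x$ iff it is dominant in $x\cap y$, because every
point of $D$ has an arc to every point of $x\setminus y$. By comparability, only subsets of $D$
need be considered in deciding $x\ev_1z$ or $x\cap y\ev_1z$. So these two statements are
equivalent.

Finally, $K$ is dominant in $K\cup b$. By comparability, no subset of $b$ is.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collapse}]
By Lemma~\ref{lem:generic}.3 with $y=\emptyset$, we have the following.
\begin{itemize}
\item[($\dagger$)] If $z$ and $z'$ are small and $z\neq\emptyset$, then $z'\sbs gz$ for some
$g\in G$.
\end{itemize}
Divide $B$ into four \emph{kinds}: the empty set, the other small sets, the set $W$, and the other
large sets. Let $\leq$ be preserved by $G$, and suppose that $x\leq y$ and $x\not\sbs y$. We claim
that $x'\leq y'$ whenever $x'$ is of the same kind as $x$, and $y'$ is of the same kind as $y$.

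\emph{Case 1: $x$ and $y$ are small.} Let $z=x\setminus y$, so that $z\neq\emptyset$ and
$z\leq y$. If $y=\emptyset$, then ($\dagger$) gives $x'\sbs gz\leq\emptyset$. Otherwise, $x'$ and
$y'$ are nonempty and small. If they are disjoint, Lemma~\ref{lem:generic}.3 gives
$$x'\sbs g_1z\leq g_1y\sbs g_2z\leq g_2y\sbs y'.$$
If they are not, pass through a nonempty small set disjoint from both.

\emph{Case 2: $x$ and $y$ are large.} Apply Case~1 to $\bar y\leq^*\bar x$. The dual ordering is
also preserved by $G$.

\emph{Case 3: $x$ is small and $y$ is large.} The set $z=x\setminus y$ is small and nonempty, and
$z\leq\bar z$. By ($\dagger$), choose $g$ with $x'\cup\overline{y'}\sbs gz$. Then
$x'\sbs gz\leq\overline{gz}\sbs y'$.

\emph{Case 4: $x$ is large and $y$ is small.} Choose a nonempty small $z\sbs x\setminus y$. Then
$z\leq y$ and $x\leq\bar z$, and neither of these is an inclusion. If $y\neq\emptyset$, then $y$
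is of the same kind as $z$, so Case~1 gives $y\leq y'$. If $y=\emptyset$, this is trivial.
Similarly, Case~2 gives $x'\leq x$. Hence $x'\leq x\leq y\leq y'$.

This proves the claim. An automorphism $h$ that maps $J$ onto $J$ preserves kinds and inclusions.
By the claim and Dominance, $x\leq y$ implies $hx\leq hy$. The same holds for $h^{-1}$, so $h$
preserves $\leq$.
\end{proof}

\end{document}
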